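# A simple $O(T^6)$ algorithm for concave-cost lot sizing with constant capacity, constant minimum order quantity and dynamic time windows

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers single-item lot sizing over $T$ periods, with concave production and storage costs and no backlogging. Every lot lies between a constant minimum order quantity $L$ and a constant capacity $U$. Consecutive lots are separated by at least $Q$ and at most $R$ idle periods. Hellion, Mangione and Penz gave an $O(T^9)$ algorithm for this problem, and an $O(T^7)$ algorithm for strictly positive demands. We give a short proof of a statement containing both results: for all nonnegative demands, one shortest path computation solves the problem in $O(T^6)$ arithmetic operations and cost evaluations. The proof uses a single perturbation argument and never decomposes the horizon. The bound falls to $O(T^4)$ when each production cost is a set-up cost plus a linear cost.

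**Keywords:** Lot sizing, minimum order quantity, capacity, dynamic time window, concave costs, shortest path

## 1 Introduction

In the single-item capacitated lot sizing problem (CLSP), known demands over $T$ periods must be met from production or stock at minimum total cost, and no lot may exceed a capacity $U$. We study the version with two further restrictions. A minimum order quantity (MOQ) forbids lots smaller than $L$. Dynamic time windows (DTW) require between $Q$ and $R$ idle periods from one lot to the next. The values $L$, $U$, $Q$ and $R$ do not depend on the period. Following Hellion, Mangione and Penz [5], we call this problem CLSP-MOQ-DTW.

With time-varying capacities the CLSP is NP-hard [1]. For constant capacity and concave costs, Florian and Klein [3] obtained an $O(T^4)$ algorithm. They cut the horizon at the periods with zero inventory, called regeneration points. They then showed that each piece needs at most one fractional lot, that is, one lot strictly between its bounds.

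The same decomposition underlies the work on MOQ constraints. Okhrin and Richter [12] reached $O(T^3)$ under a restricted cost structure, and Hellion *et al.* [4] reached $O(T^6)$ for concave costs. Koca *et al.* [9] treated piecewise concave production costs. Papadopoulos [13] recently accelerated their method by Monge matrix searching. For a constant MOQ and capacity, his bound is $O(T^4\alpha(T))$, where $\alpha$ is the inverse Ackermann function. None of these models restricts the spacing of the lots.

Earlier time window models attach a fixed window to each demand, either for its delivery [10] or for its production [2]. The dynamic windows of [7] instead move with the date of the previous lot, so the pieces between regeneration points are no longer independent. Hellion *et al.* [5] handle this by giving each piece two extra indices. They solve every piece on an inner graph, join compatible pieces on an outer graph, and treat positive final inventory separately. For concave costs this gives $O(T^9)$, and a second construction gives $O(T^7)$ when all demands are positive. (We could not consult the journal version [6]. As we recall it, it reports a bound that depends on $Q$ and $R$ and is at worst $O(T^7)$.)

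The closest precedent for our method is dynamic programming over a finite grid of cumulative production levels. This idea goes back to Kırca [8]. Mehiri, Absi and Suzanne [11] develop it for lower and upper production bounds, in a model without windows and with zero final inventory. They first prove the property of one fractional lot per piece. They then place each period on a forward or a backward grid, according to its position relative to that lot.

In this paper, we solve CLSP-MOQ-DTW with concave costs and nonnegative demands in $O(T^6)$ time. The grid is the idea of [8, 11], and the perturbation we use is that of [3], written in cumulative quantities. The simplification has two sources.

- We prove the grid property directly. There are no regeneration intervals, no count of fractional lots, no forward and backward cases, and no special case for the final inventory.
- We describe a plan lot by lot rather than period by period. The windows then only decide which arcs are present in one graph, and need no extra state.

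Section 2 states the problem, and Section 3 contains the whole proof. Section 4 lowers the bound for set-up plus linear production costs, and Section 5 concludes.

## 2 Problem description and notations

### 2.1 Description

Each period $t\in\{1,\dots,T\}$ has a demand $d_t\ge 0$. We write $D_t=d_1+\dots+d_t$, with $D_0=0$. The initial inventory is zero, backlogging is forbidden, and the final inventory is free. The lot bounds satisfy $0\le L\le U$ and $U>0$. The window parameters are integers with $0\le Q\le R$.

The production cost $p_t$ is a real concave function on $[0,U]$, and the storage cost $h_t$ is a real concave function on $[0,\infty)$. Set-up costs are thus allowed, and no monotonicity is required. After subtracting constants, we may assume that $p_t(0)=0$. An arithmetic operation, a comparison, or an evaluation of a cost function takes unit time.

### 2.2 Mathematical formulation

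Let $X_t$ be the quantity produced in period $t$, and let $I_t$ be the inventory at its end, with $I_0=0$. The variable $Y_t$ indicates whether a lot is placed in period $t$. The model of [5] is:

$$\min\ \sum_{t=1}^T \big(p_t(X_t)+h_t(I_t)\big) \tag{1}$$

$$I_t=I_{t-1}+X_t-d_t \qquad (1\le t\le T) \tag{2}$$

$$LY_t\le X_t\le UY_t \qquad (1\le t\le T) \tag{3}$$

$$Y_t+\dots+Y_{t+R}\ge 1 \qquad (1\le t\le T-R) \tag{4}$$

$$Y_t+\dots+Y_{t+Q}\le 1 \qquad (1\le t\le T-Q) \tag{5}$$

$$I_t\ge 0,\quad Y_t\in\{0,1\} \qquad (1\le t\le T) \tag{6}$$

A *plan* is a solution of (2)–(6). We assume that $Q<T$, since otherwise (5) is empty and $Q$ can be reset to $0$.

## 3 A polynomial time algorithm

We first rewrite a plan as a list of dates and production levels. We then restrict the levels to a small set, which turns the problem into a shortest path problem.

**Definition 1.** *Admissible pairs.*
A pair of integers $(s,t)$ with $0\le s<t\le T+1$ is *admissible* if

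- $t-s\le R+1$, and
- $t-s\ge Q+1$, unless $s=0$ or $t=T+1$.

For $0\le s<t\le T+1$ and $z\ge D_{t-1}$, put

$$H_{s,t}(z)=\sum_{r=s}^{t-1}h_r(z-D_r),\qquad\text{where } h_0\equiv 0 .$$

This is the storage cost of periods $s,\dots,t-1$ when cumulative production stays equal to $z$.

**Property 1.** *Plans correspond one-to-one to the lists of dates $0=t_0<t_1<\dots<t_{n+1}=T+1$ and levels $0=z_0,z_1,\dots,z_n$, with $n\ge0$, such that*

$$(t_i,t_{i+1})\ \text{is admissible}\qquad(0\le i\le n), \tag{7}$$

$$L\le z_i-z_{i-1}\le U\qquad(1\le i\le n), \tag{8}$$

$$z_i\ge D_{t_{i+1}-1}\qquad(0\le i\le n). \tag{9}$$

*The cost of the plan is*

$$\sum_{i=1}^n p_{t_i}(z_i-z_{i-1})+\sum_{i=0}^n H_{t_i,t_{i+1}}(z_i). \tag{10}$$

*Proof.* Let $t_1,\dots,t_n$ be the periods with $Y_t=1$, and let $z_i=X_1+\dots+X_{t_i}$. Conversely, a list defines $Y_{t_i}=1$ and $X_{t_i}=z_i-z_{i-1}$ for $1\le i\le n$, with $X_t=Y_t=0$ in all other periods. Under this correspondence, (3) is (8).

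Constraint (4) forbids $R+1$ consecutive idle periods, and (5) forbids two lots at distance $Q$ or less. Together they are (7).

Finally, (2) gives $I_r=z_i-D_r$ for $t_i\le r<t_{i+1}$. This yields (10). Since $D_r$ is nondecreasing, it also shows that all inventories are nonnegative exactly when (9) holds. □

**Definition 2.** *Grid.*
The *grid* is the set

$$G=\{\,D_u+aL+bU \;:\; u\in\{0,\dots,T\},\ \ a,b\in\{-T,\dots,T\}\,\}.$$

**Property 2.** *For every plan, there is a plan of no greater cost whose levels all belong to $G$.*

*Proof.* Keep the dates fixed. The vectors $z=(z_0,\dots,z_n)$ satisfying $z_0=0$, (8) and (9) form a nonempty bounded polyhedron $P$, on which (10) is concave. Every point of $P$ is a convex combination of vertices, so some vertex costs no more than the given plan. It remains to show that a point $z\in P$ with a coordinate $z_k\notin G$ is not a vertex.

Let $J\subseteq\{0,\dots,n\}$ be the largest interval of indices containing $k$ such that $z_i-z_{i-1}\in\{L,U\}$ whenever $i-1$ and $i$ both lie in $J$. For each $j\in J$ we have $z_k=z_j+aL+bU$ for some integers with $|a|,|b|\le n\le T$. Since $z_k\notin G$, no $z_j$ with $j\in J$ equals any of $D_0,\dots,D_T$. Hence $0\notin J$, and (9) is strict at every index of $J$.

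Now add the same amount $\varepsilon$ to all $z_j$ with $j\in J$. A difference $z_i-z_{i-1}$ changes only if exactly one of its two indices lies in $J$. By maximality of $J$, such a difference is strictly between $L$ and $U$. The shifted vector therefore stays in $P$ for all small $\varepsilon$ of either sign, so $z$ is not a vertex. □

We now define a directed graph $\mathcal G$. For each $z\in G$, it has vertices $(t,z)^-$ for $1\le t\le T+1$ and $(t,z)^+$ for $0\le t\le T$. They stand for level $z$ just before and just after a lot at date $t$. There are two kinds of arcs.

- A *production arc* $(t,y)^-\to(t,z)^+$, of length $p_t(z-y)$, is present when $1\le t\le T$ and $L\le z-y\le U$.
- A *storage arc* $(s,z)^+\to(t,z)^-$, of length $H_{s,t}(z)$, is present when $(s,t)$ is admissible and $z\ge D_{t-1}$.

Every arc moves forward in the order of layers $0^+,1^-,1^+,\dots,T^+,(T+1)^-$, so $\mathcal G$ is acyclic.

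**Theorem 1.** *For CLSP-MOQ-DTW with concave production and storage costs and nonnegative demands, Algorithm 1 finds an optimal plan, or detects infeasibility, in $O(T^6)$ time.*

*Proof.* A path from $(0,0)^+$ to the last layer alternates between the two kinds of arcs, so it has the form

$$(t_0,z_0)^+\to(t_1,z_0)^-\to(t_1,z_1)^+\to\cdots\to(t_n,z_n)^+\to(T+1,z_n)^- .$$

The conditions for these arcs to exist are exactly (7)–(9), and their total length is (10). By Property 1, these paths are the plans with all levels in $G$. By Property 2, such a path exists if the problem is feasible, and a shortest one is an optimal plan.

We now count the work. The grid has $O(T^3)$ points. Comparing all pairs of points takes $O(T^6)$ time. This removes repetitions and lists, once for all periods, the pairs $(y,z)$ with $L\le z-y\le U$.

For fixed $u$ and $a$, the points $D_u+aL+bU$ are spaced $U$ apart, so at most two of them lie in $[y+L,y+U]$. Each $y$ therefore has $O(T^2)$ partners $z$, and there are $O(T\cdot T^3\cdot T^2)=O(T^6)$ production arcs. There are $O(T^2\cdot T^3)$ storage arcs, and the length of each is a sum of $O(T)$ terms.

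Thus $\mathcal G$ is built in $O(T^6)$ time. A shortest path in an acyclic graph is found in time linear in its size. □

**Algorithm 1**

1. Compute $G$ and the pairs $(y,z)\in G^2$ with $L\le z-y\le U$.
2. Build $\mathcal G$.
3. Find a shortest path from $(0,0)^+$ to the last layer. If there is none, report infeasibility.
4. For each production arc $(t,y)^-\to(t,z)^+$ of the path, place a lot of size $z-y$ in period $t$.

Theorem 1 contains both the $O(T^9)$ bound and the $O(T^7)$ bound of [5].

**Remark 1.** The spacing argument that gives $O(T^2)$ partners is akin to the way [5] deduces the number of lots of size $U$ from the number of lots of size $L$. It is needed only for the exponent $6$. The trivial bound of $T|G|^2$ production arcs already gives $O(T^7)$, and hence both results of [5].

**Remark 2.** The separate treatment of the final inventory in [5] argues that $I_T<L$, because a lot could otherwise be removed. Removing a lot may violate (4), however. For example, if $Q=R=0$, $L=U=2$ and $d_t=1$ for all $t$, the only plan has $I_T=T$. The proof above uses no such bound.

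**Remark 3.** A plan has at most $N=\lceil T/(Q+1)\rceil$ lots, so $|a|,|b|\le N$ suffices in Definition 2. Then $|G|=O(TN^2)$, and each $y$ has $O(TN)$ partners. If the lengths $H_{s,t}(z)$ are accumulated as $t$ increases, the same count gives a running time of $O(T^3N^3)$.

## 4 An $O(T^4)$ algorithm for set-up plus linear production costs

The conclusion of [5] asks whether this cost structure allows a faster algorithm. It does, because the arcs of $\mathcal G$ no longer have to be listed. For the model without windows, Mehiri *et al.* [11] likewise evaluate their recursion in time linear in the grid size per period. This section is not needed for Theorem 1.

We use the standard computation of sliding minima. Suppose that both ends of a window move forward along a sequence. Keep in a double-ended queue the entries of the window that are smaller than all later entries of the window. The minimum is at the front, and each entry is inserted and deleted at most once. The total time is therefore linear in the number of entries and windows.

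**Theorem 2.** *Under the assumptions of Theorem 1, suppose also that $p_t(x)=f_t+c_tx$ for $0<x\le U$, with $f_t\ge0$ and $p_t(0)=0$. Then CLSP-MOQ-DTW can be solved in $O(T^4)$ time.*

*Proof.* Sort $G$ in $O(T^3\log T)$ time. Put $H_{0,0}=0$, and tabulate $H_{0,t}(z)$ for all $t\ge1$ and all $z\in G$ with $z\ge D_{t-1}$, in $O(T^4)$ time.

Let $F_t^\pm(z)$ be the distance from $(0,0)^+$ to $(t,z)^\pm$, with value $+\infty$ if there is no path. In particular, $F_t^-(z)=+\infty$ when $z<D_{t-1}$. Since $H_{s,t}=H_{0,t}-H_{0,s}$, we have for $z\ge D_{t-1}$

$$F_t^-(z)=H_{0,t}(z)+\min\{F_s^+(z)-H_{0,s}(z) : (s,t)\text{ admissible}\}. \tag{11}$$

For $1\le t\le T$ and $L>0$, the production arcs give

$$F_t^+(z)=f_t+c_tz+\min\{F_t^-(y)-c_ty : y\in G,\ z-U\le y\le z-L\}. \tag{12}$$

If $L=0$, the arc with $y=z$ has length $0$, and $F_t^+(z)$ is the smaller of $F_t^-(z)$ and the right side of (12).

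Evaluate these formulas for $t=1,2,\dots,T+1$ in turn. For fixed $t$, the minimum in (12) slides along $G$ as $z$ increases, so it costs $O(|G|)$ per period.

For fixed $z$ and $t\le T$, the admissible $s\ge1$ in (11) are those with $t-R-1\le s\le t-Q-1$. This window slides as $t$ increases, so we keep one queue for each $z$. The term $s=0$ and the last layer $t=T+1$ are handled directly. Thus (11) costs $O(T)$ per grid point.

The total is $O(T|G|)=O(T^4)$. The stored minimizers give a shortest path, which is an optimal plan by the proof of Theorem 1. □

## 5 Conclusion

We have shown that lot sizing with concave costs, constant lot bounds and dynamic time windows, without backlogging, reduces to one shortest path problem solvable in $O(T^6)$ time. For set-up plus linear production costs, $O(T^4)$ suffices.

The only structural fact needed is Property 2, whose proof leaves the dates of the lots unchanged. For this reason Theorem 1 holds, with the same proof, for any given set of admissible pairs, for instance for windows that vary over the horizon. A natural next step, which we have not carried out, is to apply the matrix searching of [13] to the production arcs in order to lower the bound for general concave costs.

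## References

[1] G. R. Bitran and H. H. Yanasse. Computational complexity of the capacitated lot size problem. *Management Science*, 28(10):1174–1186, 1982.

[2] N. Brahimi, S. Dauzère-Pérès, and N. M. Najid. Capacitated multi-item lot-sizing problems with time windows. *Operations Research*, 54(5):951–967, 2006.

[3] M. Florian and M. Klein. Deterministic production planning with concave costs and capacity constraints. *Management Science*, 18(1):12–20, 1971.

[4] B. Hellion, F. Mangione, and B. Penz. A polynomial time algorithm to solve the single-item capacitated lot sizing problem with minimum order quantities and concave costs. *European Journal of Operational Research*, 222(1):10–16, 2012, and its corrigendum.

[5] B. Hellion, F. Mangione, and B. Penz. A polynomial time algorithm for the single-item lot sizing problem with capacities, minimum order quantities and dynamic time windows. *Les Cahiers Leibniz*, no. 204, 2013.

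[6] B. Hellion, F. Mangione, and B. Penz. Journal version of [5]. *Operations Research Letters*, 42, 2014.

[7] B. Hellion, F. Mangione, and B. Penz. Stability contracts between supplier and retailer: a new lot sizing model. *International Journal of Production Research*, 53(1):1–12, 2015.

[8] Ö. Kırca. An efficient algorithm for the capacitated single item dynamic lot size problem. *European Journal of Operational Research*, 45(1):15–24, 1990.

[9] E. Koca, H. Yaman, and M. S. Aktürk. Lot sizing with piecewise concave production costs. *INFORMS Journal on Computing*, 26(4):767–779, 2014.

[10] C. Y. Lee, S. Çetinkaya, and A. P. M. Wagelmans. A dynamic lot-sizing model with demand time windows. *Management Science*, 47(10):1384–1395, 2001.

[11] E.-M. Mehiri, N. Absi, and E. Suzanne. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559, 2026.

[12] I. Okhrin and K. Richter. An $O(T^3)$ algorithm for the capacitated lot sizing problem with minimum order quantities. *European Journal of Operational Research*, 211(3):507–514, 2011.

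[13] K. Papadopoulos. Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277, 2026.
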